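\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S^\dagger}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\epsilon}

\title[An order barrier for viscosity solutions]{An order barrier for learning viscosity solutions of Hamilton--Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lanthaler and Stuart showed that the solution operator of a Hamilton--Jacobi equation in dimension $d$, acting on $C^r$ data, can be approximated to accuracy $\eps$ at cost $\eps^{-O(d/r)}$ until characteristics cross. They asked for an extension to viscosity solutions. We prove that these rates fail in general. There are a fixed $C^\infty$ Hamiltonian and a constant $c>0$ such that, for every $r$, neural operators whose weights are computed in deterministic polynomial time, of any degree, have complexity at least $\eps^{-c}$ along a sequence $\eps\to0$. No unproved hypothesis is used. Without the restriction on how the weights are found, the rates $\eps^{-O(d/r)}$ hold if and only if $\mathsf P$ has circuits of fixed polynomial size. Under the non-uniform exponential time hypothesis, the worst-case exponent is of order $d$ for every $r$. The mechanism is that a smooth non-convex equation can reproduce, in unit time, the evolution of another over a time $\eps^{-c}$. For Tonelli Hamiltonians, in contrast, we obtain complexity $\eps^{-2d/r}$, up to logarithms, at all times.
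\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the cost of approximating the solution operator of a Hamilton--Jacobi equation after singularities have formed. The question is whether this cost continues to fall as the data become smoother. Subsection \ref{ss:context} explains the question, our answer and the earlier work. Subsection \ref{ss:org} describes the plan of the paper.

\subsection{Context and Literature Review}\label{ss:context}

A neural operator is trained at considerable expense, in the hope that the trained model is much cheaper than a numerical solver. Lanthaler and Stuart \cite{LS} proved that regularity of the target operator does not ensure this: some $C^r$ functionals require a number of parameters which is exponential in a power of $\eps^{-1}$. As an example with more useful structure they considered
\begin{equation}\label{HJ}\tag{HJ}
\partial_tu+H(q,\nabla u)=0,\qquad u(\cdot,0)=u_0,
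\end{equation}
on the $d$-dimensional torus. For $H\in C^{r+1}$ and $u_0\in C^r$, their HJ-Net reaches accuracy $\eps$ with $O(\eps^{-d/r})$ samples of $u_0$ and a network of size $O(\eps^{-(2d+1)/r}\log\eps^{-1})$ \cite[Theorem 5.1]{LS}. The exponents tend to zero as $r$ grows, so the method has arbitrarily high order. The theorem applies only before characteristics cross. This is singled out as the main limitation in \cite[Sections 3.3 and 6]{LS}, where the extension to viscosity solutions is proposed.

Some algebraic rate is available at all times, because monotone schemes converge with order $1/2$ \cite{CL84,So} and can be emulated by networks. The resulting exponent is of order $d$ and does not improve with $r$. What is at stake is therefore the high order. Counting arguments, which underlie the lower bounds in \cite{LS,La,KLM,Sc}, cannot exclude it. Indeed, by the comparison principle, $O(\eps^{-d/r})$ samples of $u_0$ and $\eps^{-o(1)}$ samples of a smooth $H$ determine the solution to accuracy $\eps$.

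Our first and main contribution is Theorem \ref{thm:main}. It shows that arbitrarily high order is nevertheless impossible, for one fixed smooth Hamiltonian, even after an offline computation of any polynomial length. Theorem \ref{thm:all} treats networks which are merely assumed to exist. It identifies the question with a well-known problem on Boolean circuits and shows, under a standard hypothesis, that the exponent of monotone schemes is optimal up to a constant factor. Both results rest on a property of smooth non-convex equations which we call \emph{compression of time} (Theorem \ref{thm:comp}).

Our second contribution is Theorem \ref{thm:convex}: for Tonelli Hamiltonians the rates of HJ-Net persist at all times. Thus singularities alone do not cause the barrier.

Several earlier lines of work are related. Smooth ordinary and partial differential equations can simulate Turing machines over unbounded time intervals \cite{Ta,CMPP}. On a bounded interval, smooth ordinary differential equations can be hard in terms of the number of output digits \cite{KORZ}. Such hardness is compatible with cost $\eps^{-o(1)}$, which high order methods attain for $C^\infty$ vector fields. The lower bounds of \cite{CT} for dynamic programming count queries to an unknown Lipschitz problem. The closest lower bound in operator learning is that of Schaeffer \cite{Sc}, for classes of viscous Hamilton--Jacobi equations with $C^s$ Hamiltonians; its exponent $1/s$ vanishes as $s\to\infty$. We know of no earlier lower bound, for a fixed smooth equation \eqref{HJ} at a fixed time, whose exponent is independent of the smoothness of the data.

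We borrow the following ideas. The diagonalization in Subsection \ref{ss:diag} adapts the proof by Santhanam and Williams \cite{SW} that $\mathsf P$ has no $\mathsf P$-uniform circuits of fixed polynomial size. Translation between networks and circuits is well established \cite{VRPS,Kr}, and the use of medians to repair quantization errors is taken from \cite{LSYZ}. Minima of elementary solutions are the basis of max-plus methods \cite{Mc} and of the architectures for convex problems in \cite{DM,BSS}.

\subsection{Organization}\label{ss:org}
Section \ref{s:main} contains the setting and the three main theorems. Section \ref{s:comp} proves the compression of time, and Section \ref{s:ca} uses it to run a cellular automaton inside \eqref{HJ}. The lower bounds follow in Section \ref{s:low} and the upper bounds in Section \ref{s:up}. Section \ref{s:concl} concludes. The translations between networks and circuits are proved in the appendix.

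\section{The Parametric Complexity of Viscosity Solutions}\label{s:main}

\subsection{Viscosity Solutions}
Let $\T=\R/2\pi\Z$ and $\Omega=\T^d$. For an integer $r\ge1$, let
\[
K_r=\Big\{u\in C^r(\Omega):\ \max_{|\nu|\le r}\|D^\nu u\|_{L^\infty}\le1\Big\}.
\]
Solutions are always viscosity solutions, and $\cS_t:u_0\mapsto u(\cdot,t)$ is the solution operator of \eqref{HJ}.

We use three standard facts \cite{CL83,BC}. They hold on products of lines and circles, for globally Lipschitz Hamiltonians which may depend on time. When all functions involved are Lipschitz, the behaviour of $H$ for large $p$ is irrelevant, since it may be cut off.
\begin{itemize}
\item[(V1)] A Lipschitz datum has a unique solution. For $t\le1$, its spatial Lipschitz constant is bounded in terms of those of the datum and of $H$. A continuous subsolution and supersolution which are ordered at $t=0$ remain ordered; in particular $\cS_t$ is non-expansive in $L^\infty$. The value at $(q,t)$ depends only on the datum and on $H$ over the ball of radius $t\operatorname{Lip}(H)$ about $q$.
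\item[(V2)] A minimum of two continuous functions is a supersolution if each satisfies the supersolution inequality wherever it attains the minimum. The same holds for maxima and subsolutions.
\item[(V3)] Call a variable \emph{passive} if $H$ does not involve the derivative in that variable. A continuous function which solves the equation for each fixed value of the passive variables is a solution. Hence the equation may be solved slice by slice. If $H=p_s+H'$ with $H'$ independent of $p_s$, the same applies to the variable $s-t$.
\end{itemize}

\subsection{Neural Operators}
We use the operators of neural network-type of \cite[Section 2.2]{LS}, which include DeepONet, PCA-Net, NOMAD and discretized Fourier neural operators. The size of a ReLU network is its number of non-zero weights and biases. As in \cite{KLM,La}, the weights may be exponentially large, but not larger. Accuracies $\eps$ are small powers of $1/2$.

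\begin{definition}
An \emph{$\eps$-approximation of $\cS_t$ on $K_r$} assigns to each $q\in\Omega$ a linear map $\cL_q:C^r(\Omega)\to\R^\ell$ and a ReLU network $\Phi_q$ such that
\[
|\Phi_q(\cL_qu)-\cS_t(u)(q)|\le\eps\qquad\text{for all }u\in K_r .
\]
It has \emph{complexity} at most $B$ if, for every $q$, the size of $\Phi_q$ is at most $B$, and its weights, its biases and the entries of $\cL_qu$, $u\in K_r$, have modulus at most $2^B$.
\end{definition}

\begin{definition}
A family of $\eps$-approximations, one for each small $\eps$, is \emph{constructible} if a deterministic algorithm prints $\Phi_q$ and $\cL_q$ when given $\eps$, a rational point $q$, and an advice string of length $\eps^{-o(1)}$ which depends on $\eps$. Its running time must be polynomial in $\eps^{-1}$ and the length of $q$. The weights are rational, and the entries of $\cL_qu$ are rational combinations of values of $u$ and $\nabla u$ at rational points.
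\end{definition}

The degree of the polynomial is arbitrary and may depend on $r$. The advice is arbitrary too. It can hold hyperparameters, the best seed of a pseudo-random generator, and a description of a smooth $H$ to accuracy any fixed power of $\eps$. The algorithm may thus generate training data with a numerical solver and then train on them for polynomially many steps. Neither this work nor the number of points used by $\cL_q$ is charged to the complexity.

\subsection{Main Theorems}

\begin{theorem}[Order Barrier]\label{thm:main}
Let $d=45$. There exist $H\in C_c^\infty(\Omega\times\R^d)$ and $c>0$ with the following property. For every $r$, every constructible family of $\eps$-approximations of $\cS_1$ on $K_r$ has complexity at least $\eps^{-c}$ for arbitrarily small $\eps$.
\end{theorem}

The next theorem concerns all families. The \emph{non-uniform exponential time hypothesis} (cf.\ \cite{IP}) asserts that, for some $\gamma>0$ and infinitely many $v$, 3-SAT on $v$ variables has no Boolean circuit of size $2^{\gamma v}$.

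\begin{theorem}[Arbitrary Networks]\label{thm:all}\
\begin{enumerate}
\item[(i)] The following statements are equivalent.
\begin{enumerate}
\item[(a)] There is $C_*$ such that, for all $d$, $r$ and $H\in C_c^\infty(\Omega\times\R^d)$, and all sufficiently small $\eps$, the operator $\cS_1$ has an $\eps$-approximation on $K_r$ of complexity at most $\eps^{-C_*d/r}$.
\item[(b)] There is $k$ such that every language in $\mathsf P$ has circuits of size $O(n^k)$.
\end{enumerate}
\item[(ii)] Assume the non-uniform exponential time hypothesis. Then there is $c>0$, and for each $d\ge50$ there is $H\in C_c^\infty(\Omega\times\R^d)$, such that for every $r$, every family of $\eps$-approximations of $\cS_1$ on $K_r$ has complexity at least $\eps^{-cd}$ for arbitrarily small $\eps$.
\end{enumerate}
\end{theorem}

A Hamiltonian is \emph{Tonelli} if $\nabla_p^2H$ is positive definite and $H(q,p)/|p|\to\infty$ as $|p|\to\infty$.

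\begin{theorem}[Convex Hamiltonians]\label{thm:convex}
Let $r\ge2$, let $H\in C^{r+1}$ be Tonelli, and let $t>0$ be arbitrary. Then $\cS_t$ has $\eps$-approximations on $K_r$ which use $O(\eps^{-d/r})$ point values of $u_0$ and have complexity at most $\eps^{-2d/r}(\log\eps^{-1})^C$, with $C$ independent of $\eps$. If $H\in C^\infty$, the family is constructible.
\end{theorem}

\begin{remark}
Statement (b) is a weak form of a conjecture attributed to Kolmogorov \cite{Ju}. It implies $\mathsf P\ne\mathsf{NP}$ by \cite{Ka}, and its negation is a circuit lower bound which, to our knowledge, is open. Constructibility cannot be removed from Theorem \ref{thm:main} without proving that lower bound.
\end{remark}

\begin{remark}
Networks enter the lower bounds only through their conversion to circuits in Lemma \ref{lem:circ}. Theorem \ref{thm:main} therefore also holds for any deterministic method which keeps $B$ bits from the offline computation and then uses $B$ bit operations on point values of $u_0$ and $\nabla u_0$. This includes adaptive schemes and methods based on generalized characteristics.
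\end{remark}

\section{Compression of Time}\label{s:comp}

Call a smooth function $f$ on a Euclidean space \emph{$R$-flat} if $\partial_if(x)=0$ whenever $|x_i|\ge R$. Such a function is bounded, and so are its derivatives. Fix an $R$-flat map $b:\R^m\to\R^l$ and multi-indices $\nu_1,\dots,\nu_l$ of order at most two. For $c\in\R^l$ consider
\begin{equation}\label{slow}
\partial_tV+b(Y)\cdot g(\nabla V)=0,\qquad g_j(P)=c_jP^{\nu_j}.
\end{equation}
A single equation of the form \eqref{HJ} reproduces the long-time behaviour of \eqref{slow} at time one, with only a polynomial loss of amplitude.

\begin{theorem}[Compression of Time]\label{thm:comp}
Let $d=2m+3l+4$. There exist $H\in C_c^\infty(\Omega\times\R^d)$ and a linear map $\mathcal J:C^\infty(\R^m)\to C^\infty(\Omega)$, given by a fixed dilation and a fixed cut-off, such that the following holds for all large $\Lambda$, with $\eta=\Lambda^{-74}$. For $|c|_\infty\le\Lambda$, $0<\tau\le\Lambda$ and $|Y|_\infty\le R$, there are a point $q\in\Omega$ and a number $v_*$ such that
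\[
\big|\cS_1(\eta\mathcal JV_0)(q)-v_*-\eta V(Y,\tau)\big|\le\eta/\Lambda
\]
for every solution $V$ of \eqref{slow} on $\R^m\times[0,\tau]$ which is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $(Y,t)$, and has an $R$-flat initial datum $V_0$.
\end{theorem}

Shrinking space in \eqref{slow} would speed it up, but would destroy the uniform smoothness of the coefficient $b$. We therefore replace $b(Y)$ by a free variable and store the graph of $b$ in the initial datum. Step a) shrinks the datum by focusing characteristics. Step b) uses the shrunken datum as an obstacle, which forces the free variable to follow $b$.

\subsection{Step a) The Lens}
We write $w_+=\max(w,0)$.

\begin{lemma}\label{lem:lens}
Given $N$ and $R$, there is a smooth function $Q(x,x',w)$ on $\R^N\times\R^N\times\R$, with bounded first and second derivatives, with the following property. Let $\delta_1,\dots,\delta_N\in(0,1)$ and let $f$ be $R$-flat with $|\partial_if|\le\delta_i$. Then the solution with datum $f(x)+Q$ and Hamiltonian
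\[
H_1=\sum_{i=1}^N(1-\delta_i)\,p_{x_i}p_{x_i'}+p_w(1-p_w)
\]
satisfies $u(x,0,w,1)=f(x_1/\delta_1,\dots,x_N/\delta_N)+w_+$.
\end{lemma}

\begin{proof}
\textbf{Step 1: (Focusing)} Choose a smooth $\varphi:\R\to\R$ with $\varphi(x)=x^2/4$ for $|x|\le R+3$, and with $\varphi''$ compactly supported and $0\le\varphi''\le1/2$. Put $\rho_i(t)=1-(1-\delta_i)t$. The equation $\partial_t\varphi_i=(1-\delta_i)(\partial_x\varphi_i)^2$ with datum $\varphi$ has characteristics $x_0-2(1-\delta_i)t\varphi'(x_0)$, whose Jacobian is at least $\rho_i>0$. So it has a classical solution for $t\le1$, with bounded gradient, and
\[
0\le\partial_x^2\varphi_i\le\frac1{2\rho_i},\qquad
\varphi_i=\frac{x^2}{4\rho_i}\quad\text{for }|x|\le(R+3)\rho_i .
\]
The function $Q_i=\varphi_i(x_i-x_i',t)-\varphi_i(x_i+x_i',t)$ solves
$\partial_tQ_i+(1-\delta_i)\partial_{x_i}Q_i\,\partial_{x_i'}Q_i=0$.
It vanishes at $x_i'=0$ and obeys $|\partial_{x_i}Q_i|\le|x_i'|/\rho_i$. Set
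\[
u^0=\sum_iQ_i+f(x_1/\rho_1,\dots,x_N/\rho_N),\qquad
\mathcal E[u]=\partial_tu+\sum_i(1-\delta_i)\partial_{x_i}u\,\partial_{x_i'}u .
\]
Then
\[
\mathcal E[u^0]=\sum_i\mathcal E_i,\qquad
\mathcal E_i=(1-\delta_i)\frac{\partial_if}{\rho_i}\Big(\frac{x_i}{\rho_i}+\partial_{x_i'}Q_i\Big).
\]
If $|x_i|\ge R\rho_i$, then $\partial_if=0$. If $|x_i|\le R\rho_i$ and $|x_i'|\le3\rho_i$, then $\partial_{x_i'}Q_i=-x_i/\rho_i$. Hence $\mathcal E_i=0$ unless $|x_i'|>3\rho_i$, and $|\mathcal E_i|\le\Gamma$ for some constant $\Gamma$.

\textbf{Step 2: (Barriers)} Let $\omega$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
\kappa_i=\frac{|x_i'|+\delta_i}{\rho_i}-2,\qquad u^\pm=u^0\pm\Gamma t\sum_i\omega(\kappa_i).
\]
At $x_i'=0$ we have $\kappa_i\le-1$. So $u^\pm$ are smooth and Lipschitz, and equal $u^0$ on $\{x'=0\}$. Moreover
\[
\mathcal E[u^\pm]=\sum_i\big(\mathcal E_i\pm\Gamma\omega(\kappa_i)\big)
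\pm\Gamma t\sum_i\omega'(\kappa_i)\big[\partial_t\kappa_i+(1-\delta_i)\partial_{x_i}u^0\,\partial_{x_i'}\kappa_i\big].
\]
Where $\mathcal E_i\ne0$ we have $\omega(\kappa_i)=1$. The square bracket is non-negative, because
\[
\partial_t\kappa_i=(1-\delta_i)\frac{|x_i'|+\delta_i}{\rho_i^2},\qquad
|\partial_{x_i}u^0|\le\frac{|x_i'|+\delta_i}{\rho_i},\qquad
|\partial_{x_i'}\kappa_i|=\frac1{\rho_i}.
\]
Thus $\mathcal E[u^-]\le0\le\mathcal E[u^+]$.

\textbf{Step 3: (The Kink)} Let $h(w,t)=(w+1-t)^2/(4(1-t))$ for $|w|<1-t$, and $h=w_+$ otherwise. For $t<1$ this is a $C^1$ solution of $\partial_th+\partial_wh(1-\partial_wh)=0$. The function $w_+$ is a subsolution, being a maximum of two solutions. Fix a smooth $h_0$ with $w_+\le h_0\le h(\cdot,0)$, and put
\[
Q=\sum_i\big[\varphi(x_i-x_i')-\varphi(x_i+x_i')\big]+h_0(w).
\]
Comparison gives $u^-+w_+\le u\le u^++h$. At $t=1$ and $x'=0$, both sides equal the claimed value.
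\end{proof}

\subsection{Step b) The Obstacle}
Fix a smooth function $\psi$, constant on $[1,\infty)$, with $\frac12\min(x,1)\le\psi(x)\le\min(x,1)$ for $x\ge0$. For $(Y,A)\in\R^m\times\R^l$ put
\[
E=A-b(Y),\qquad\Psi(Y,A)=\psi(|E|^2).
\]
In the variables $(y,a,w)\in\R^m\times\R^l\times\R$, define
\[
H_2=\chi(a,p)\,(1-p_w)\Big[\gamma_0|p_a|^2+\sum_{j=1}^l\gamma_ja_jp_y^{\nu_j}\Big].
\]
Here $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ when $|a|\le1$ and $|p|\le2$. Because of the factor $1-p_w$, every smooth function $w+f(y,a)$ is a stationary solution, and so acts as an obstacle. We choose
\begin{equation}\label{par}
\delta=\Lambda^{-59},\quad\alpha=\Lambda^{-42},\quad
\gamma_0=\tau/\Lambda,\quad\gamma_j=\tau c_j\Lambda^{15|\nu_j|-32}.
\end{equation}
All the $\gamma_j$ lie in $[-1,1]$.

\begin{lemma}\label{lem:obs}
Let $V$ be as in Theorem \ref{thm:comp}, and let $u$ be the solution with Hamiltonian $H_2$ and datum $\eta V_0(y/\delta)+\Lambda^{-60}\Psi(y/\delta,a/\alpha)+w_+$. If $\Lambda$ is large, then for all $Y$,
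\[
\big|u(\delta Y,\alpha b(Y),-\eta\Lambda^2,1)-\eta V(Y,\tau)\big|\le\eta/\Lambda .
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $b$. By \eqref{par}, the function
$U(Y,A,W,t)=\eta^{-1}u(\delta Y,\alpha A,\eta W,t/\tau)$ solves
\begin{equation}\label{scaled}
\partial_tU+\chi\,(1-\partial_WU)\big[\Lambda^9|\nabla_AU|^2+A\cdot g(\nabla_YU)\big]=0
\end{equation}
for $0<t<\tau$, with datum $V_0+\Lambda^{14}\Psi+W_+$. The arguments of $\chi$ are $a=\alpha A$ and $p=(\Lambda^{-15}\nabla_YU,\Lambda^{-32}\nabla_AU,\partial_WU)$. For $|P|\le\Lambda$ we have
\begin{equation}\label{gbd}
|g(P)|\le C\Lambda^3,\qquad|g(P+P')-g(P)|\le C\big(\Lambda^2|P'|+\Lambda|P'|^2\big).
\end{equation}

\textbf{Step 1: (Upper Barrier)} Let $\overline U=\min(F_1,F_2)+(W+\Lambda t)_+$, where
\[
F_1=V+\Lambda^{14}|E|^2+t\Lambda^{-2},\qquad F_2=\Lambda^{14}+\Lambda+\Lambda^2t|A| .
\]
Then $\overline U\ge U$ at $t=0$. We verify (V2). Each of the two functions is the sum of a function of $(Y,A,t)$ and a function of the independent variable $W+\Lambda t$, so its subdifferential splits. We denote the $W$-component by $\theta\in[0,1]$.

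For the function containing $F_2$, the time derivative is $\Lambda^2|A|+\theta\Lambda$ and the $Y$-gradient vanishes. The Hamiltonian is at least $-|A||g(0)|\ge-\Lambda^2|A|$, so the inequality holds.

Where $F_1\le F_2$, we have $\Lambda^{14}|E|^2\le\Lambda^{14}+2\Lambda+\Lambda^3(C+|E|)$. Hence $|E|\le2$ and $|A|\le C$. With $Z=2\Lambda^{14}E$, a subgradient in the variables $(t,Y,A,W)$ has the form
\[
\big(P_0+\Lambda^{-2}+\theta\Lambda,\ P-(Db)^{\mathsf T}Z,\ Z,\ \theta\big),
\]
where $(P_0,P)$ is a subgradient of $V$. Thus $|P_0|,|P|\le\Lambda$ and $P_0+b\cdot g(P)\ge0$. Since $|Z|\le4\Lambda^{14}$, we have $\chi=1$. By \eqref{gbd} and $|E|\le|Z|$, the square bracket in \eqref{scaled} is at least
\[
b\cdot g(P)+\Lambda^9|Z|^2-C\Lambda^3|Z|-C\Lambda|Z|^2\ \ge\ -P_0-C'\Lambda^{-3}\ \ge\ -P_0-\Lambda^{-2}.
\]
The left side of \eqref{scaled} is therefore at least $\theta(P_0+\Lambda^{-2}+\Lambda)\ge0$. So $\overline U$ is a supersolution.

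\textbf{Step 2: (Lower Barrier)} Let
\[
\underline U=\max\big\{W+\Lambda^{14}\Psi-\Lambda,\ \ V-t\Lambda^{-2}+\min(0,W+2\Lambda^2-\Lambda t)\big\}.
\]
Then $\underline U\le U$ at $t=0$. The first entry is a classical solution, since its $W$-derivative is $1$. The second entry is at most $\Lambda+W+2\Lambda^2$. Where it attains the maximum we thus have $\Lambda^{14}\Psi\le3\Lambda^2$, and so $|E|\le3\Lambda^{-6}$. A supergradient there has the form
\[
\big(P_0-\Lambda^{-2}-\theta\Lambda,\ P,\ 0,\ \theta\big),
\]
with $\theta\in[0,1]$, $|P_0|,|P|\le\Lambda$ and $P_0+b\cdot g(P)\le0$. Again $\chi=1$, and $|E\cdot g(P)|\le C\Lambda^{-3}$. The left side of \eqref{scaled} is at most $\theta(P_0-\Lambda)-\Lambda^{-2}+C\Lambda^{-3}\le0$. So $\underline U$ is a subsolution.

\textbf{Step 3: (Conclusion)} By comparison, $\underline U\le U\le\overline U$. At $A=b(Y)$, $W=-\Lambda^2$ and $t=\tau\le\Lambda$, this gives $|U-V|\le\tau\Lambda^{-2}\le\Lambda^{-1}$.
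\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}
We use the $d$ variables
\[
x=(y,a)\in\R^{m+l},\quad x'\in\R^{m+l},\quad w,\ s,\ \lambda,\ \gamma_0,\dots,\gamma_l\in\R .
\]
The variables $\lambda$ and $\gamma_j$ are passive. In the formulas below they are composed with a fixed function in $C_c^\infty(\R)$ which is the identity on $[-1,1]$.

The function $\Psi$ is $R'$-flat for $R'=\max(R,1+\sup|b|)$. Take $Q$ from Lemma \ref{lem:lens} for $N=m+l$ and this radius. In $H_1$, put $\delta_i=\lambda^{59}$ for the components of $y$ and $\delta_i=\lambda^{42}$ for those of $a$. Set
\[
u_*=\lambda^{60}\Psi(y,a)+Q(x,x',w).
\]
The data $u_*+\eta V_0(y)$ have a common Lipschitz bound. On each slice, the evolution under $H_1$ preserves this bound, by translation invariance. We cut off $H_1$ for larger momenta. Choose smooth $\beta_1,\beta_2\ge0$ of integral one, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively, and let
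\[
H^0=p_s+\beta_1(s)H_1+\beta_2(s)H_2 .
\]
This Hamiltonian is smooth and globally Lipschitz, and does not depend on $\Lambda$, $c$, $\tau$ or $V_0$.

Let $u$ be its solution with datum $u_*+\eta V_0(y)$. Consider the slice $s=t$, $\lambda=1/\Lambda$, with $\gamma_j$ as in \eqref{par}. By (V3) and a change of time, $u$ evolves there for unit time under $H_1$ and then for unit time under $H_2$. The function $f=\eta V_0+\Lambda^{-60}\Psi$ is $R'$-flat and satisfies
\[
|\partial_if|\le\Lambda^{-73}+C\Lambda^{-60}\le\delta\le\alpha .
\]
By Lemma \ref{lem:lens}, the first stage produces the datum of Lemma \ref{lem:obs} on $\{x'=0\}$. In the second stage $x'$ is passive. Hence $|u(q,1)-\eta V(Y,\tau)|\le\eta/\Lambda$ at the point
\begin{equation}\label{point}
q=\big(\delta Y,\ \alpha b(Y),\ 0,\ -\eta\Lambda^2,\ 1,\ \Lambda^{-1},\ \gamma_0,\dots,\gamma_l\big).
\end{equation}

It remains to pass to the torus. The difference $u-u_*$ has datum $\eta V_0(y)$ and the globally Lipschitz Hamiltonian $H^0(q,p+\nabla u_*(q))$. By (V1), its gradient is uniformly bounded for $t\le1$, so we may cut off this Hamiltonian for large $p$. The points \eqref{point} lie in a fixed bounded set. By finite speed of propagation, we may then cut off the Hamiltonian and the datum outside a fixed ball without changing the values at these points. A dilation by a fixed rational factor places the supports inside $(-\pi,\pi)^d$. This defines $H$ and $\mathcal J$, and $v_*$ is the value of $-u_*$ at \eqref{point}. \qed

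\section{Cellular Automata in Unit Time}\label{s:ca}

A cellular automaton on $\Z^k$ has a finite alphabet $\cA$ and a rule $F:\cA^{\mathcal N}\to\cA$, where $\mathcal N=\{-1,0,1\}^k$. It receives a word $z\in\{0,1\}^n$ as follows. The initial symbol $\sigma_z(i)$ of the cell $i$ is a fixed function of the signs of $i_1,\dots,i_k$ and of the letter $z_{-i_1}$, which is blank unless $1\le-i_1\le n$. The automaton \emph{accepts $z$ at time $T$} if the origin then carries a distinguished symbol. We write $\mathrm{acc}_T(z)\in\{0,1\}$ for the indicator of this event.

\begin{proposition}\label{prop:ca}
For every such automaton there is $H\in C_c^\infty(\Omega\times\R^d)$, with $d=5k+40$, for which the following holds. Let $r$ be given, let the integer $T$ be large, let $n^r\le T$, and put $\eta=T^{-740}$. Then there are a point $q$ and functions $u_z\in K_r$, affine in $z\in\{0,1\}^n$, such that
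\begin{equation}\label{gap}
\big|\cS_1(u_z)(q)-\cS_1(0)(q)-\eta\,\mathrm{acc}_T(z)\big|\le\eta/8 .
\end{equation}
The point $q$ and the values of $u_z$ and $\nabla u_z$ can be computed to $j$ binary places in time polynomial in $j$, $n$ and $\log T$.
\end{proposition}

\begin{proof}
\textbf{Step 1: (Minima and Maxima)} Let $\Sigma=\cA\sqcup\cA^{\mathcal N}\sqcup\{\bot\}$ be a set of \emph{channels}. An array $v:\Z^k\times\Sigma\to\{0,1\}$ encodes a configuration if $v(\cdot,\bot)=0$ and, for $\sigma\in\cA$, $v(i,\sigma)=1$ exactly when cell $i$ carries $\sigma$.

A \emph{layer} is a finite list of wires $j$, each with a target channel $\sigma_j$, a source channel $\sigma_j'$ and a shift $e_j\in\mathcal N$, such that every channel is a target. A min-layer replaces $v(i,\sigma)$ by $\min\{v(i+e_j,\sigma_j'):\sigma_j=\sigma\}$. A max-layer uses the maximum instead.

One step of the automaton is a min-layer followed by a max-layer. In the first, each pattern in $\cA^{\mathcal N}$ is wired to its entries, with the corresponding shifts. In the second, each symbol $\sigma\in\cA$ is wired to $\bot$ and to the patterns in $F^{-1}(\sigma)$, with zero shift. In both, all remaining channels are wired to themselves.

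\textbf{Step 2: (Continuous Variables)} Place the channels at distinct rational angles $\xi_\sigma\in\T$, with the accepting symbol at $0$. Choose smooth $\chi_\sigma:\T\to[0,1]$ such that $\max_\sigma\chi_\sigma\equiv1$ and $\chi_\sigma(\xi_{\sigma'})=0$ for $\sigma'\ne\sigma$.

Given a layer, choose smooth $\psi_j:\T\to[0,1]$ with disjoint supports and maximum $1$. Choose smooth functions $e:\T\to\R^k$ and $\vartheta:\T\to\R$ which equal $e_j$ and $\xi_{\sigma_j'}-\xi_{\sigma_j}$ on the support of $\psi_j$. Put
\[
\ell(\xi,\zeta)=1-\sum_j\chi_{\sigma_j}(\xi)\psi_j(\zeta)\in[0,1].
\]
We mark these objects by $+$ for the min-layer and by $-$ for the max-layer. For functions on $\R^k\times\T$, define
\begin{align*}
\cM^+V(y,\xi)&=\min_\zeta\big[V(y+e^+(\zeta)/n,\ \xi+\vartheta^+(\zeta))+\ell^+(\xi,\zeta)\big],\\
\cM^-V(y,\xi)&=\max_\zeta\big[V(y+e^-(\zeta)/n,\ \xi+\vartheta^-(\zeta))-\ell^-(\xi,\zeta)\big].
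\end{align*}
For every $\xi$, the function $\ell(\xi,\cdot)$ has a zero. So both operators preserve the range $[0,1]$. Furthermore, $\ell(\xi_\sigma,\cdot)$ vanishes somewhere on the support of each $\psi_j$ with $\sigma_j=\sigma$, and equals $1$ outside these supports. On functions with range in $[0,1]$, the operators therefore act on the values $V(i/n,\xi_\sigma)$ exactly as the two layers do.

Let $\phi$ be the $k$-fold tensor product of a smooth non-negative function supported in $(-1,1)$ whose integer translates sum to one. Put
\[
V_0(y,\xi)=\sum_{i\in\Z^k}\phi(ny-i)\,\chi_{\sigma_z(i)}(\xi).
\]
This function has range in $[0,1]$ and $C^r$ norm at most $C_rn^r$. It is affine in $z$, because each summand depends on at most one letter. Its $y_j$-derivative vanishes for $|y_j|\ge2$. By construction,
\begin{equation}\label{ideal}
(\cM^-\cM^+)^TV_0(0,0)=\mathrm{acc}_T(z),\qquad(\cM^-\cM^+)^T0=0 .
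\end{equation}

\textbf{Step 3: (A Slow Equation)} Choose smooth non-negative functions $\beta_1^+,\beta_2^+,\beta_3^+,\beta_1^-,\beta_2^-,\beta_3^-$ on $\T$, of integral one, with disjoint supports lying in this order in $(0,2\pi)$. In the variables $(y,\xi,\zeta,s)\in\R^k\times\T^3$, consider the Hamiltonian
\[
G=P_s+\sum_\pm\Big[-\beta_1^\pm(s)\big(n^{-1}e^\pm\cdot P_y+\vartheta^\pm P_\xi\big)\mp\beta_2^\pm(s)\ell^\pm\pm\beta_3^\pm(s)T^2P_\zeta^2\Big].
\]
Let $V$ have datum $V_0$ or $0$. On each slice $s=s_0+t$ the six terms act one at a time, and the solution is explicit. The first term translates $(y,\xi)$ by $(e^+/n,\vartheta^+)$. The second adds $\ell^+$. By the Hopf--Lax formula, the third maps $V$ to
\[
\min_{\zeta'}\Big[V(y,\xi,\zeta')+\frac{\operatorname{dist}(\zeta,\zeta')^2}{4T^2}\Big],
\]
which is within $\pi^2/(4T^2)$ of $\min_{\zeta'}V$. The other three terms act symmetrically. All these maps are non-expansive, so the errors add. At $\tau=2\pi T$ we obtain
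\begin{equation}\label{slowerr}
\big|V(y,\xi,\zeta,0,\tau)-(\cM^-\cM^+)^T[V|_{t=0}](y,\xi)\big|\le5/T .
\end{equation}

We also need polynomial bounds on every slice, for $t\le\tau$. Clearly $|V|\le CT$. The Lipschitz constant in $(y,\xi)$ is initially at most $Cn$. It is increased only by the terms $\ell^\pm$, by at most $C$ per period, and so stays below $CT$. The Lipschitz constant in $\zeta$ then grows by at most $CT$ per period, and stays below $CT^2$. On such gradients, $G-P_s$ and its $s$-derivative are bounded by $CT^6$. Each slice is thus $CT^6$-Lipschitz in $t$. By comparison, two slices differ by at most $CT^7|s_0-s_0'|$. So $V$ is $CT^7$-Lipschitz in all variables, and it is a solution by (V3).

\textbf{Step 4: (Compression)} Regard $\xi,\zeta,s$ as the polar angles of $X_1,X_2,X_3\in\R^2$. Let $\rho=(|X_1|,|X_2|,|X_3|)$ and $Y=(y,X_1,X_2,X_3)$, so that $m=k+6$. Choose smooth cut-offs $h_1,h_2$ with values in $[0,1]$ and supports in $(\frac12,2)^3$, such that $h_1(1,1,1)=1$ and $h_2=1$ on the support of $h_1$. Define
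\[
\widetilde V(Y,t)=h_2(\rho)\,V\big(y,\xi,\zeta,s,h_1(\rho)t\big).
\]
The radii are passive, so $\widetilde V$ is a solution on $\R^m$ for the Hamiltonian $h_1G$. It is bounded by $CT$, it is $CT^8$-Lipschitz, and its datum is $2$-flat.

The angular derivatives are $X_i^\perp\cdot\nabla_{X_i}$. Hence $h_1G$ has the form \eqref{slow}, with a $2$-flat map $b$ independent of $n$ and $T$, and with $c_j\in\{1,1/n,T^2\}$. There are $k$ monomials from $P_y$, two each from $P_\xi$ and $P_s$, three from $P_\zeta^2$, and one constant. Thus $l=k+8$ and $2m+3l+4=5k+40$.

Apply Theorem \ref{thm:comp} with $\Lambda=T^{10}$, at the point $Y$ with $y=0$ and $X_1=X_2=X_3=(1,0)$. Put $u_z=\eta\mathcal J(h_2V_0)$. Its $C^r$ norm is at most $C_r\eta n^r\le1$. Subtracting the estimates for the data $V_0$ and $0$ removes $v_*$. By \eqref{ideal} and \eqref{slowerr}, the left side of \eqref{gap} is at most $2\eta(5/T+1/\Lambda)\le\eta/8$.

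Finally, the cut-offs in $u_z$ can all be built by explicit formulas from $e^{-1/x}$. The point $q$ is given by \eqref{point}, where $b(Y)$ has integer entries because all $\beta_i^\pm$ vanish at $s=0$. This gives the statement on computability.
\end{proof}

\section{Lower Complexity Bounds}\label{s:low}

Circuits have gates of fan-in at most two. They are described by lists of gates, in a binary format which permits padding. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}[From Networks to Circuits]\label{lem:circ}
In the setting of Proposition \ref{prop:ca}, let $\eps$ be the largest power of $1/2$ with $\eps\le\eta/20$. Suppose that $\cS_1$ has an $\eps$-approximation on $K_r$ of complexity at most $B$. Then $\mathrm{acc}_T$ is computed on $\{0,1\}^n$ by a circuit whose description has length at most $(B+n+\log T)^{C_0}$, where $C_0$ is an absolute constant. If the approximation belongs to a constructible family and $B\le T^{O(1)}$, this description can be printed in time $T^{O(1)}$ from $T^{o(1)}$ bits of advice.
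\end{lemma}

Fix a universal one-tape Turing machine with quadratic overhead, and regard it as an automaton on $\Z$. When the machine accepts, let it write the accepting symbol, which then persists and spreads to neighbouring cells. This automaton has the following property.
\begin{itemize}
\item[(U)] For every multi-tape machine $M$ there is a word $e_M$ such that, if $M$ halts on $x$ within $t\ge|x|$ steps and $t$ is large, then $\mathrm{acc}_{t^3}(e_Mx)$ is the answer of $M$.
\end{itemize}
Let $H$ be the Hamiltonian in dimension $45$ given by Proposition \ref{prop:ca} for this automaton.

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:diag}
Suppose that no $c>0$ has the stated property for $H$. Then for every $c>0$ there are $r$ and a constructible family on $K_r$ with complexity at most $\eps^{-c}$ for all small $\eps$. We may increase $r$, since $K_{r+1}\subset K_r$. As $\eps\ge T^{-740}/40$ in Lemma \ref{lem:circ}, we obtain the following.
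\begin{itemize}
\item[$(*)$] For every $\delta>0$ there is an integer $r(\delta)$ such that, for all large $T$, the function $\mathrm{acc}_T$ on words of any length at most $T^{1/r(\delta)}$ has a circuit with description length at most $T^\delta$. The description can be printed in time $T^{O(1)}$ from $T^{o(1)}$ bits of advice.
\end{itemize}
Following \cite{SW}, we apply $(*)$ twice, the second time to the printing algorithm itself.

\textbf{Step 1: (A Diagonal Machine)} For an integer $r\ge1$, let $M_r$ act as follows on a word $x$ of length $n$. It reads $x$ as the padded description of a circuit with $\lceil r\log_2n\rceil$ inputs. It lists the truth table of this circuit, a word of length between $n^r$ and $2n^r$. It reads this word as the padded description of a circuit $\mathcal C$ with $n$ inputs, and returns $1-\mathcal C(x)$. If either description is invalid, it returns $0$. For large $n$ the running time is at most $n^{C_1r}$, with an absolute integer $C_1$.

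\textbf{Step 2: (A Small Circuit)} Take $\delta=1/(4C_1)$, $r=r(\delta)$ and $T=n^{3C_1r}$. Apply $(*)$ to words of length $|e_{M_r}|+n$, and fix the first inputs to be $e_{M_r}$. By (U), for large $n$ we obtain a circuit $\mathcal C_n$ which agrees with $M_r$ on $\{0,1\}^n$. Its description has length $O(n^{3r/4})\le n^r$. It can be printed in time polynomial in $n$ from an advice string $a_n$ of length $n^{o(1)}$.

\textbf{Step 3: (A Short Description)} Consider the machine which, given $n$, $a_n$ and an index $i$, all in binary, returns the $i$-th bit of the padded description of $\mathcal C_n$. Its input has length $n^{o(1)}$, and it halts within $n^j$ steps for some fixed $j$. Apply (U) and $(*)$ with $T=n^{3j}$ and $\delta=1/(6j)$. This is permitted for large $n$, since $n^{o(1)}\le T^{1/r(\delta)}$. Now fix the inputs $n$ and $a_n$. The result is a circuit with $\lceil r\log_2n\rceil$ inputs and description length $O(n^{1/2})$, whose truth table is the padded description of $\mathcal C_n$.

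\textbf{Step 4: (Conclusion)} Let $x$ be the description of this last circuit, padded to length $n$. By Step 1, $M_r(x)=1-\mathcal C_n(x)$. By Step 2, $M_r(x)=\mathcal C_n(x)$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:all}(i), (a) Implies (b)}
Let a machine $M$ decide a language in time $n^j$. Put $r=3j$ and $T=(n+|e_M|)^r$. For the Hamiltonian $H$ above, and the accuracy in Lemma \ref{lem:circ}, statement (a) gives
\[
B\le(40T^{740})^{45C_*/r}=O\big(n^{740\cdot45\,C_*}\big).
\]
By that lemma and (U), the language has circuits of size $O(n^k)$, where $k$ depends only on $C_*$. \qed

\subsection{Proof of Theorem \ref{thm:all}(ii)}
Let $k\ge2$. We describe an automaton on $\Z^k$ whose input is a 3-SAT formula on $v$ variables, written with $n=O(v^3)$ bits.

Every line parallel to the first axis carries a copy of the formula and a Turing machine whose head starts at $i_1=0$. For $j=2,\dots,k$, a marker of type $j$ starts on the cells with $i_1=i_j=0$, and spreads at each step by the sum of the first and $j$-th unit vectors. On a line with $i_2,\dots,i_k\ge0$, this marker appears at position $i_1=i_j$ at time $i_j$. The head walks to the right at half speed until it has met all the markers. It converts their positions to binary and forms an assignment from the lowest $\lceil v/(k-1)\rceil$ bits of each. If the assignment satisfies the formula, it writes the accepting symbol, which persists and spreads in all directions.

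Put $N=2^{\lceil v/(k-1)\rceil}$. Every assignment is tested on some line with $0\le i_j<N$, within $O(N^2)+v^{O(1)}$ steps. For $T=N^3$ and large $v$, the function $\mathrm{acc}_T$ therefore decides satisfiability. Also $n^r\le T$ for each fixed $r$ and large $v$. Lemma \ref{lem:circ} and the hypothesis give, for infinitely many $v$,
\[
(B+n+\log T)^{C_0}\ge2^{\gamma v}\ge(N/2)^{\gamma(k-1)}.
\]
For large such $v$, it follows that $B\ge T^{\gamma(k-1)/(4C_0)}$. Since $\eps\ge T^{-740}/40$ and $d=5k+40\le50(k-1)$, this gives $B\ge\eps^{-cd}$, with $c>0$ depending only on $\gamma$.

For the other $d\ge50$, add at most four variables on which the data do not depend, and cut off $H$ in the new momenta. This changes $c$ by at most a factor of two. \qed

\section{Upper Complexity Bounds}\label{s:up}

We use the following converse of Lemma \ref{lem:circ}, also proved in Appendix \ref{app}.

\begin{lemma}[From Circuits to Networks]\label{lem:net}
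Let a circuit with $s$ gates compute a real function $\Gamma$ on the grid $(2^{-j}\Z\cap[-2,2])^m$, in binary fixed-point notation. Then one can construct, in polynomial time, a ReLU network $\Phi$ with the following property. For every $x\in[-1,1]^m$, the value $\Phi(x)$ lies between the least and the greatest value of $\Gamma$ at grid points $\tilde x$ with $|\tilde x-x|_\infty\le2^{-j}$. The size of $\Phi$ and the bit length of its rational weights are at most $(s+m+j)^C$, with $C$ absolute.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:all}(i), (b) Implies (a)}
Fix $d$, $r$ and $H$. Piecewise polynomial interpolation of order $r$ recovers $u_0\in K_r$ to accuracy $O(\eps)$ from $O(\eps^{-d/r})$ grid values, each known to accuracy $\eps$. Interpolation of order $2r$ does the same for $H$. These rounded values, together with a rounding of $q$, fit into a word which we pad to length $n=\lceil\eps^{-2d/r}\rceil$.

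For Lipschitz data and a Lipschitz Hamiltonian, the Lax--Friedrichs scheme with mesh and time step of order $\Delta$ is monotone under the usual CFL condition, and has error $O(\sqrt\Delta)$ \cite{CL84,So}. Take $\Delta=\eps^2$. The scheme is non-expansive. So replacing $u_0$ and $H$ by their interpolants, and rounding each step to accuracy $\eps^3$, changes its output at time one by $O(\eps)$.

This computation takes time polynomial in $n$. By (b), each of its $O(\log n)$ output bits has a circuit of size $O(n^k)$. We fix the inputs describing $H$ and $q$, and apply Lemma \ref{lem:net} to the grid values of $u_0$. The result is an $O(\eps)$-approximation of complexity $n^{O(k)}$, with an exponent independent of $d$, $r$ and $H$. Rescaling $\eps$ by a constant gives (a). \qed

\begin{remark}
Without (b), the same argument gives complexity $\eps^{-Cd}$ with an absolute constant $C$. The exponent in Theorem \ref{thm:all}(ii) is thus sharp up to a constant factor.
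\end{remark}

\subsection{Proof of Theorem \ref{thm:convex}}
\textbf{Step 1: (A Formula Valid at All Times)} We lift the problem to $\R^d$. Consider the Hamiltonian trajectory which starts at $(q_0,p_0)$. It exists for all times, by conservation of energy. Let $X(q_0,p_0)$ be its position at time $t$, and let $I(q_0,p_0)$ be its action, the integral of $p\cdot\nabla_pH-H$ over $[0,t]$. Both are $C^r$ functions and are independent of $u_0$.

By the Lax--Oleinik formula, $u(q,t)$ is the minimum of the initial value plus the action, over all curves which end at $q$. The minimum is attained by a Hamiltonian trajectory with $p_0=\nabla u_0(q_0)$ \cite[Chapter 6]{CS}. Comparison gives $|\partial_tu|\le\sup|H(\cdot,\nabla u_0)|$. As $H$ is coercive, there is an integer $L$ such that $u(\cdot,t)$ is $L$-Lipschitz in the maximum norm for all $u_0\in K_r$.

We claim that for $q\in[0,2\pi]^d$,
\begin{equation}\label{pen}
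u(q,t)=\min_{j\in J}\ \min_{(q_0,p_0)\in D}\Big\{u_0(q_0)+I(q_0,p_0)+L\,|q+2\pi j-X(q_0,p_0)|_\infty\Big\}.
\end{equation}
Here $D=[0,7]^d\times[-1,1]^d$, and $J\subset\Z^d$ is the finite set of $j$ for which $2\pi j+[0,2\pi]^d$ meets $X(D)$. Indeed, every trajectory satisfies $u_0(q_0)+I\ge u(X,t)$. By the Lipschitz bound and periodicity, every competitor in \eqref{pen} is then at least $u(q,t)$. A minimizing trajectory, translated so that it starts in $[0,2\pi]^d$, gives equality.

\textbf{Step 2: (Local Problems)} Divide $D$ into $O(\eps^{-2d/r})$ congruent cubes of rational side comparable to $\eps^{1/r}$. On each cube, replace $u_0$, $I$ and $X$ by their tensor-product interpolants at $r$ equally spaced nodes per direction. This changes \eqref{pen} by $O(\eps)$, and uses $O(\eps^{-d/r})$ values of $u_0$ in total.

After rescaling a cube to the unit cube, the minimum over it is a function $F$ of the nodal values and of $q+2\pi j$. This function is the same for all cubes and all $\eps$. It has a fixed number of arguments, which lie in a fixed bounded set. It is Lipschitz, and semialgebraic over the rationals. By the Tarski--Seidenberg theorem, the condition $F\le\lambda$ is a fixed Boolean combination of polynomial inequalities with integer coefficients. Bisection in $\lambda$ therefore computes $F$ to accuracy $O(\eps)$, from arguments rounded to accuracy $\eps$, in time polynomial in $\log\eps^{-1}$. After rescaling the arguments, Lemma \ref{lem:net} gives a network of complexity $(\log\eps^{-1})^C$ which approximates $F$ to accuracy $O(\eps)$.

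\textbf{Step 3: (Conclusion)} Take one copy of this network for each cube and each $j\in J$. The nodal values of $I$ and $X$ and the vector $q+2\pi j$ enter as constants, rounded to accuracy $\eps$. Combine the outputs by a binary tree of minima, which is a ReLU network of size linear in the number of copies. Rescaling $\eps$ by a constant gives the stated bounds.

If $H\in C^\infty$, then $I$ and $X$ are smooth. Piecewise polynomials of slowly growing degree then describe them on $D$, to accuracy $\eps$, with $\eps^{-o(1)}$ bits. With this description as advice, the network can be printed in polynomial time. \qed

\section{Conclusions}\label{s:concl}

For Tonelli Hamiltonians, the high order rates of HJ-Net survive the crossing of characteristics, once interpolation is replaced by the minimization \eqref{pen}. For general smooth Hamiltonians they do not survive. A non-convex equation can carry out a computation of length $\eps^{-c}$ in unit time, and no polynomial amount of deterministic training replaces it by networks of arbitrarily high order. The obstruction is computational, since the amount of information in the problem is the same before and after singularities form.

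The lower bounds have several limitations. The Hamiltonian is built for the purpose, and the dimension $45$ has not been optimized. It would be interesting to know whether the barrier is present in dimension two or three, or for Hamiltonians independent of $q$. The proof of Theorem \ref{thm:main} gives no explicit value of $c$, and gives the bound only along a sequence of accuracies. Finally, training with polynomially many truly random bits is covered only by the conditional Theorem \ref{thm:all}(ii).

\appendix
\section{Networks and Circuits}\label{app}

\subsection{Proof of Lemma \ref{lem:circ}}
By (V1), the functions $\cS_1(u)$, $u\in K_r$, are uniformly Lipschitz. So we may replace $q$ by a rational point of length $O(\log T)$, changing their values by at most $\eps$. Let $\Phi$ and $\cL$ be the network and the linear map at this point.

If a weight matrix of $\Phi$ vanishes, then $\Phi$ is constant. In that case $\mathrm{acc}_T\equiv0$ by \eqref{gap}, and there is nothing to prove. Otherwise $\Phi$ has at most $B$ layers. After deleting unused inputs and neurons, each layer has width at most $B$.

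The map $z\mapsto\cL u_z$ is affine. Its coefficients are values, or differences of two values, of $\cL$ on $K_r$, and so are bounded by $2^{B+1}$. Each layer amplifies magnitudes and errors by a factor $2^{O(B)}$. Fixed-point arithmetic with $O(B^2+\log n+\log T)$ binary places therefore evaluates $\Phi(\cL u_z)$ and $\Phi(0)$ to accuracy $\eps$. The computed difference is within
\[
6\eps+\eta/8<\eta/2
\]
of $\eta\,\mathrm{acc}_T(z)$. Comparing it with $\eta/2$ decides acceptance. Standard circuits for addition, multiplication and comparison give the bound on the description length.

For a constructible family, $\Phi$ and $\cL$ are printed in time $T^{O(1)}$ from $T^{o(1)}$ bits of advice, to which we append $\lceil B\rceil$. By the last statement of Proposition \ref{prop:ca}, the coefficients of $z\mapsto\cL u_z$ can then be computed to the required precision in time $T^{O(1)}$. Hence the circuit can be printed in that time as well. \qed

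\subsection{Proof of Lemma \ref{lem:net}}
For $i=0,\dots,2m$, consider the grid point
\[
\tilde x^i=2^{-j}\Big\lfloor2^jx+\frac{i}{2m+1}\Big\rfloor ,
\]
where the shift and the floor act on each coordinate. It satisfies $|\tilde x^i-x|_\infty\le2^{-j}$. The binary digits of each coordinate are found by $j+O(1)$ successive comparisons with integers and subtractions. Replace each comparison by a ReLU ramp of width $1/(4m+3)$. Feed the digits to a copy of the circuit, in which the gates are realized by $\min$, $\max$ and $x\mapsto1-x$, and sum the output digits with their place values.

This network returns exactly $\Gamma(\tilde x^i)$, unless some coordinate of $2^jx+i/(2m+1)$ is within $1/(4m+3)$ of an integer. For each coordinate this happens for at most one $i$. So at least $m+1$ of the $2m+1$ networks are exact, and the median of all the outputs lies between two exact outputs. A sorting network with $O(m^2)$ minima and maxima computes the median. Carrying values through layers by the identity $x=x_+-(-x)_+$ adds only a polynomial factor to the size. \qed

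\end{document}
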